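# Rank-Two Solutions of the Semidefinite Relaxation of Optimal Power Flow: A Complete Characterization of Cyclic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract—** The semidefinite programming (SDP) relaxation of the optimal power flow (OPF) problem can fail to be exact on networks with cycles, and it is natural to ask how large the rank of its solution must be. Mahboubi and Lavaei proved that rank two suffices for weakly-cyclic networks. In their setting, total reactive power is minimized, line capacities are bounds on voltage differences, and there are no lower bounds on reactive power (nor on active power, if the network is lossy). We determine all network graphs on which this guarantee holds: they are the graphs having none of eight explicit graphs as a minor. The list is the same for lossless and lossy networks. On these graphs, under the same constraints, the guarantee extends to every continuous nondecreasing cost and needs no strict feasibility. The class contains all graphs without cycles longer than five and the graph of the IEEE 14-bus system. On every other graph, we construct strictly feasible relaxations whose solutions all have rank at least three.

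## I. Introduction

The OPF problem asks for a cheapest operating point of a power network that obeys the power flow equations and the operating limits. It is nonconvex. Its SDP relaxation [1], [2] replaces the outer product of the voltage vector by a positive semidefinite matrix, and a rank-one solution of the relaxation gives a global optimum. Conditions that guarantee such a solution are surveyed in [3]. Most of them concern radial networks.

For cyclic networks, several papers relate the rank of the solution to the topology. The authors of [4] prove exactness for weakly-cyclic networks whose cycles are triangles, under assumptions on the power bounds and with line capacities expressed by voltage differences. It is shown in [5] that some solution has rank at most the treewidth plus one; see [6] for the underlying completion problem. This bound is at least three whenever there is a cycle. The closest work is that of Mahboubi and Lavaei [7, Theorem 1]. They minimize total reactive power and obtain a solution of rank at most two for every weakly-cyclic network. They assume that reactive powers have no lower bounds and, in the lossy case, that active powers have none either. Their theorem does not apply once two cycles share a line.

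Related questions have been studied in matrix theory. The Colin de Verdière parameter $\nu$ [8] measures the nullity of positive semidefinite matrices with a given graph. The minors that obstruct $\nu\le2$ are $K_4$ and the graph $T_3$ obtained from a triangle by erecting a new triangle on each edge [9]; see also [10]. Forbidden-minor results in dimension two are also known for real matrices with prescribed signs [11], [12], and for real SDPs with only diagonal constraints [13]. These results do not take into account the phase restrictions that power flow imposes on the complex multiplier matrix.

This paper finds the exact range of the rank-two theorem of [7]. **Under the constraints of [7], a graph guarantees a solution of rank at most two, for all admittances and all feasible bounds, if and only if it has none of the eight graphs of Definition 2 as a minor.** The class is much larger than that of weakly-cyclic graphs. It contains every graph with no $K_4$ or $T_3$ minor, and also $K_4$ and $T_3$ themselves. It contains the nonplanar graph $K_5$, for which the treewidth bound is five.

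As in [4] and [7], we bound the nullity of the multiplier matrix by adding its phases around cycles. The ingredient that lets us go further is a bound on this sum that holds for every cycle and for arbitrary resistance-to-reactance ratios. We combine it with classical structure theorems of Tutte and Dirac. For the converse we construct explicit certificates, in the manner of the stress matrices of rigidity theory [14].

Section II gives the definitions and the OPF problem. Section III introduces the relaxation. Section IV proves both directions of the characterization, and Section V concludes.

## II. Optimal Power Flow

### A. Notations and Definitions

The imaginary unit is $\mathbf i$. The conjugate transpose is $(\cdot)^*$ and the pseudoinverse is $(\cdot)^\dagger$. We write $\mathbf A[S,T]$ for the submatrix with rows $S$ and columns $T$, and $\mathbf A[S]=\mathbf A[S,S]$.

Graphs are simple unless stated otherwise. A *minor* is obtained by deleting vertices and edges and contracting edges. A *block* is a maximal 2-connected subgraph or a bridge. The wheel $\mathcal W_p$ consists of a rim cycle $1,\dots,p$ and a hub $h$ joined to each rim vertex by a spoke.

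**Definition 1.** A graph is *weakly-cyclic* if no two of its cycles share an edge.

**Definition 2.** The *obstructions* are the following eight graphs.

- $O_1$ is $K_4$ with two disjoint edges subdivided once. Equivalently, it is $K_{3,3}$ minus an edge.
- $O_2$ is $K_4$ with the three edges of a triangle subdivided once.
- $O_3$ is $\mathcal W_4$ with two opposite rim edges subdivided once.
- $O_4$ is the prism, that is, two disjoint triangles joined by a perfect matching.
- $O_5,\dots,O_8$ are the *necklaces*. A necklace has three junction vertices, and is the union of three 4-cycles, one through each pair of junctions, that are otherwise disjoint. Two junctions are either adjacent or opposite on their 4-cycle, which gives four graphs.

A graph is *obstruction-free* if it has no obstruction as a minor.

### B. Optimal Power Flow

The network is a connected graph $G=(\mathcal N,\mathcal L)$. The admittance $y_{lm}=y_{ml}$ of a line satisfies
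$$y_{lm}^*=g_{lm}+\mathbf i\,b_{lm},\qquad g_{lm}\ge0,\quad b_{lm}>0. \tag{1}$$
The network is *lossless* if every $g_{lm}$ is zero, and *lossy* otherwise. For a Hermitian matrix $\mathbf W$, define real linear functions $P_k,Q_k,D_{lm}$ by
$$P_k(\mathbf W)+\mathbf iQ_k(\mathbf W)=\sum_{l:\,(k,l)\in\mathcal L}(W_{kk}-W_{kl})\,y_{kl}^*,$$
$$D_{lm}(\mathbf W)=W_{ll}+W_{mm}-2\,\mathrm{Re}\,W_{lm}.$$
If $\mathbf W=VV^*$ for a voltage vector $V$, then $P_k$ and $Q_k$ are the net injections at bus $k$, and $D_{lm}=|V_l-V_m|^2$. After absorbing the fixed loads into the cost and the bounds, OPF is the following problem over matrices $\mathbf W=VV^*$:
$$\begin{aligned}
\min\quad & f\big(P(\mathbf W),Q(\mathbf W)\big)\\
\text{s.t.}\quad & P_k^{\min}\le P_k(\mathbf W)\le P_k^{\max}, && k\in\mathcal N,\\
& Q_k^{\min}\le Q_k(\mathbf W)\le Q_k^{\max}, && k\in\mathcal N,\\
& (V_k^{\min})^2\le W_{kk}\le (V_k^{\max})^2, && k\in\mathcal N,\\
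& D_{lm}(\mathbf W)\le(\Delta V_{lm}^{\max})^2, && (l,m)\in\mathcal L.
\end{aligned}\tag{2}$$
We assume that $f$ is continuous and that every $V_k^{\max}$ is finite. The power and line bounds may be infinite.

## III. Convex Relaxation

The SDP relaxation is problem (2) over all $\mathbf W\succeq0$. Its feasible set is compact, so it has a solution whenever it is feasible. We consider the two cases of [7, Theorem 1], with more general costs.

- **Case (a).** The network is lossless, every $Q_k^{\min}=-\infty$, and $f$ is nondecreasing in each $Q_k$.
- **Case (b).** The network is lossy, every $P_k^{\min}=Q_k^{\min}=-\infty$, and $f$ is nondecreasing in each $P_k$ and each $Q_k$.

For a linear cost, the multiplier of the constraint $\mathbf W\succeq0$ is a Hermitian matrix $\mathbf A$ such that, for all Hermitian $\mathbf Z$,
$$\mathrm{trace}(\mathbf{AZ})=\sum_{k\in\mathcal N}\big(\nu_kP_k(\mathbf Z)+\lambda_kQ_k(\mathbf Z)+\mu_kZ_{kk}\big)+\sum_{(l,m)\in\mathcal L}\psi_{lm}D_{lm}(\mathbf Z). \tag{3}$$
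The real coefficients collect the costs and the multipliers of the other constraints, and each line is counted once. Put $w_k=\nu_k+\mathbf i\lambda_k$. Comparing coefficients gives $A_{lm}=0$ for distinct nonadjacent buses, and
$$-A_{lm}=\psi_{lm}+\tfrac12\big(w_ly_{lm}+w_m^*y_{lm}^*\big),\qquad (l,m)\in\mathcal L. \tag{4}$$

Whenever $\mathrm{Re}\,A_{lm}<0$, we define the *phase*
$$\theta_{lm}=\measuredangle(-A_{lm})\in(-\pi/2,\pi/2).$$
Then $\theta_{ml}=-\theta_{lm}$. The *flux* of an oriented cycle is the sum of its phases. It is a real number, and is not reduced modulo $2\pi$.

## IV. Convex Relaxation for Cyclic Networks

### A. Networks with Rank-Two Solutions

We will cut the network at pairs of buses. The following definition allows an edge to stand for the part that has been cut off.

**Definition 3.** A *marked graph* is a graph whose edges are declared *ordinary* or *free*. In an unmarked graph all edges are ordinary. A matrix $\mathbf A\succeq0$ indexed by the vertices is *admissible* if

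1. $A_{lm}=0$ for distinct nonadjacent $l,m$;
2. $\mathrm{Re}\,A_{lm}<0$ on every ordinary edge;
3. every cycle consisting of $k$ ordinary edges has flux of absolute value less than $(k-1)\pi/2$.

A marked graph is *thin* if all its admissible matrices have nullity at most two.

Entrywise conjugation preserves admissibility. Also, an ordinary triangle $l,t,m$ has flux in $(-\pi,\pi)$, so
$$A_{lt}A_{tm}A_{ml}\notin[0,\infty). \tag{5}$$

**Lemma 1.** *Let $\mathbf A\succeq0$ satisfy (3) with all $\nu_k,\lambda_k,\psi_{lm}\ge0$. If all $\psi_{lm}$ are positive, or all $\lambda_k$ are positive, then $\mathbf A$ is admissible for $G$.*

*Proof:* By (4),
$$-2\,\mathrm{Re}\,A_{lm}=2\psi_{lm}+g_{lm}(\nu_l+\nu_m)+b_{lm}(\lambda_l+\lambda_m)>0.$$
Write $w_j=\rho_je^{\mathbf i\alpha_j}$ with $\rho_j\ge0$ and $\alpha_j\in[0,\pi/2]$. On a given cycle of length $k$, choose a bus $l$ with the largest $\rho_l$. Let $m$ be either of its two neighbors on the cycle, and let $\phi=\measuredangle y_{lm}^*\in(0,\pi/2]$. Equation (4) can be rewritten as
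$$-2A_{lm}=2\psi_{lm}+|y_{lm}|(\rho_l-\rho_m)e^{\mathbf i(\alpha_l-\phi)}+2|y_{lm}|\rho_m\cos\Big(\frac{\alpha_l+\alpha_m}2-\phi\Big)e^{\mathbf i(\alpha_l-\alpha_m)/2}.$$
This is a nonnegative combination of unit complex numbers with angles $0$, $\alpha_l-\phi$ and $(\alpha_l-\alpha_m)/2$. All three angles lie in $[\alpha_l-\pi/2,\alpha_l]$, and hence so does $\theta_{lm}$.

The two edges at $l$ therefore contribute to the flux a difference of two numbers from this interval, which is at most $\pi/2$ in absolute value. Each of the other $k-2\ge1$ edges contributes less than $\pi/2$ in absolute value. ■

**Lemma 2.** *Suppose that two thin marked graphs share exactly two vertices $l,m$, and that $lm$ is a free edge of both. Then their union is thin.*

*Proof:* Let $\mathbf A$ be admissible for the union. Put $S=\{l,m\}$, and let $R_1,R_2$ be the sets of remaining vertices of the two graphs. The matrix $\mathbf A[S\cup R_i]$ is admissible for the $i$-th graph. Replace its block $\mathbf A[S]$ by
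$$\mathbf A[S,R_i]\,\mathbf A[R_i]^\dagger\,\mathbf A[R_i,S].$$
The new matrix is positive semidefinite and has the same rank as $\mathbf A[R_i]$. It is admissible, because only diagonal entries and a free edge have changed. Its nullity exceeds that of $\mathbf A[R_i]$ by two, so $\mathbf A[R_i]$ is nonsingular. Thus $\mathbf A[R_1\cup R_2]=\mathbf A[R_1]\oplus\mathbf A[R_2]$ is nonsingular, and $\mathbf A$ has nullity at most two. ■

**Lemma 3.** *The following marked graphs are thin:*

*i) a cycle with at most two free edges, where each ordinary edge of the cycle may carry an apex, that is, a new vertex joined to its two ends by ordinary edges;*

*ii) $K_4$, with all free edges incident to one vertex;*

*iii) $\mathcal W_4$, with ordinary spokes and at most one free rim edge;*

*iv) $K_5$ and $K_5$ minus an edge, with no free edges;*

*v) $\mathcal W_5$, with no free edges.*

*Proof:* Let $\mathbf A$ be admissible. Its diagonal entries are positive at the ends of ordinary edges.

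*Part i).* Eliminate each apex $t$ by a Schur complement, which preserves the nullity. The entry of the edge $lm$ under $t$ becomes $A_{lm}-A_{lt}A_{tm}/A_{tt}$, and this is nonzero by (5). We obtain a matrix supported on the cycle and its diagonal, with nonzero entries on the ordinary edges.

Choose an edge of the cycle, free if possible, and consider a null vector that vanishes at both its ends. Reading the rows one after another shows that the vector vanishes along the cycle in both directions, until the other free edge (if any) is reached. This covers all vertices, so the nullity is at most two.

*Part ii).* The other three vertices form an ordinary triangle. By (5), its principal submatrix has rank at least two.

*Preparation for iii) and iv).* Suppose that $\mathrm{rank}\,\mathbf A\le2$, and that $h$ is joined to $1,2,3,4$ by ordinary edges. The Schur complement of $A_{hh}$ has rank at most one. Hence there are $z_1,\dots,z_4\in\mathbb C$ with
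$$A_{jk}=\frac{A_{jh}A_{hk}}{A_{hh}}\,(1+z_j^*z_k),\qquad 1\le j,k\le4. \tag{6}$$
For an ordinary edge $jk$, let $\Phi_{jk}\in(-\pi,\pi)$ be the flux of the triangle $h,j,k$. By (6), $e^{\mathbf i\Phi_{jk}}$ is a positive multiple of $-(1+z_j^*z_k)$. In particular, $1+z_j^*z_k\notin[0,\infty)$. If $\gamma_{jk}=\measuredangle(z_j^*z_k)$ lies in $(0,\pi)$, then
$$\Phi_{jk}=\beta_{jk}-\pi,\qquad\text{where }\beta_{jk}=\measuredangle(1+z_j^*z_k)\in(0,\gamma_{jk}). \tag{7}$$

*Part iii).* We may assume that all edges other than $41$ are ordinary. Since $A_{13}=A_{24}=0$, we have $z_1^*z_3=z_2^*z_4=-1$. With $u=z_1^*z_2\ne0$, this gives
$$z_2^*z_3=-u^*/|z_1|^2,\qquad z_3^*z_4=1/u^*.$$
If $u$ were real, both $1+u$ and $1+1/u$ would have to be negative, which is impossible. After conjugating $\mathbf A$ if necessary, $\gamma=\measuredangle u$ lies in $(0,\pi)$. Then $\gamma_{12}=\gamma_{34}=\gamma$ and $\gamma_{23}=\pi-\gamma$.

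The identity $(1+u)(1+1/u^*)=|1+u|^2/u^*$ shows that $\beta_{12}+\beta_{34}=\gamma$. By (7), the ordinary 5-cycle $h,1,2,3,4$ has flux
$$\Phi_{12}+\Phi_{23}+\Phi_{34}=\gamma+\beta_{23}-3\pi<-2\pi,$$
a contradiction.

*Part iv).* We first reduce to $K_5$. Suppose that the edge $lm$ is missing. Write $A_{jk}=p_j^*p_k$ with $p_k\in\mathbb C^2$, and replace $p_l$ by $p_l-\varepsilon p_m$. The entry $A_{lm}$ becomes real and negative. For small $\varepsilon>0$ the existing strict inequalities persist, and cycles through $lm$ satisfy the flux bound because $\theta_{lm}=0$. The new matrix is admissible for $K_5$ and has rank at most two.

For $K_5$, a small perturbation of the $z_j$ in (6) preserves admissibility. We may thus assume that $z_j^*z_k$ is nonreal for all $j\ne k$.

Suppose that the four points $z_j$ lie in an open half-plane bounded by a line through $0$. Number them counterclockwise. Then $\gamma_{12}+\gamma_{23}+\gamma_{34}<\pi$, and by (7) the 5-cycle $h,1,2,3,4$ has flux less than $-2\pi$.

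Otherwise, $0$ lies inside the triangle spanned by three of the points, say $z_1,z_2,z_3$ in counterclockwise order. Then $\gamma_{12},\gamma_{23},\gamma_{31}$ lie in $(0,\pi)$ and sum to $2\pi$. The triangle $1,2,3$ has flux $\Phi_{12}+\Phi_{23}+\Phi_{31}<-\pi$. Both cases contradict admissibility.

*Part v).* Take rim indices modulo 5. Let $\Phi_j\in(-\pi,\pi)$ be the flux of $h,j,j+1$. Suppose that the nullity is at least three. Then there is a null vector $x\neq0$ with $x_h=x_5=0$. Write
$$x_k=\xi_k\,e^{-\mathbf i(\theta_{12}+\dots+\theta_{k-1,k})},\qquad k=1,\dots,4.$$
Then $\xi$ is a null vector of a real positive semidefinite tridiagonal matrix with off-diagonal entries $-|A_{k,k+1}|<0$. By the Perron–Frobenius theorem, we can scale $x$ so that all $\xi_k>0$.

Row 5 of $\mathbf Ax=0$ now says that the flux of the rim is an odd multiple of $\pi$. This flux is less than $2\pi$ in absolute value. After conjugating $\mathbf A$ if necessary,
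$$\Phi_1+\dots+\Phi_5=\pi. \tag{8}$$
Put $s_j=\Phi_j+\Phi_{j+1}$. Clearly $s_j<2\pi$. Also $s_j>-\pi$, because $\pi-s_j=\Phi_{j+2}+\Phi_{j+3}+\Phi_{j+4}$ is the flux of a 5-cycle.

Row $h$ says that a positive combination of the numbers $e^{-\mathbf i\eta}$ vanishes, where $\eta$ ranges over
$$0,\quad \Phi_1,\quad \Phi_1+\Phi_2,\quad \Phi_1+\Phi_2+\Phi_3.$$
Two of these four values must differ by at least $\pi$. Since $|\Phi_j|<\pi$, one of $|s_1|$, $|s_2|$, $|\pi-s_4|$ is at least $\pi$. The same argument applies to each rotation of the rim, so for every $j$,
$$s_j\ge\pi\quad\text{or}\quad s_{j+1}\ge\pi\quad\text{or}\quad s_{j+3}\le0. \tag{9}$$

Let $I=\{j:s_j\ge\pi\}$ and $J=\{j:s_j\le0\}$. By (8), $s_j+s_{j+2}=\pi-\Phi_{j+4}\in(0,2\pi)$. Hence each of $I$ and $J$ is contained in a pair of consecutive indices. By (9), the sets $I$, $I-1$ and $J-3$ cover all five indices. This forces $I=\{i,i+1\}$ and $J-3=\{i+2,i+3\}$ for some $i$. Then $J=I$, although these sets are disjoint by definition. ■

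The next proof uses two classical theorems.

**Tutte's decomposition** [15], [16]. Every 2-connected graph decomposes into a tree of *pieces* with the following properties.

- Each piece is a cycle, a simple 3-connected graph, or a bond (two vertices joined by at least three parallel edges). No two cycles and no two bonds are adjacent in the tree.
- Each edge of the graph belongs to exactly one piece.
- The remaining edges of the pieces are *virtual*. Each corresponds to an edge of the tree and belongs to the two pieces at its ends. The two sides of that tree edge share only the two ends of the virtual edge.
- For a virtual edge $e$ of a piece, let $G_e$ consist of the edges of the graph on the far side of $e$. Then $G_e$ has at least two edges, and $G_e+e$ is 2-connected.

**Dirac's theorem** [17]. A simple 3-connected graph with no prism minor is a wheel, $K_5$, $K_5$ minus an edge, or $K_{3,p}$ ($p\ge3$) with possibly some edges added inside the class of size three.

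**Lemma 4.** *Every 2-connected obstruction-free graph is thin.*

*Proof:* Graphs with at most four vertices are covered by Lemma 3 i) and ii). For a larger graph $G$, take its Tutte decomposition.

Let $e$ be a virtual edge of a piece $H$ that is not a bond. Since $G$ is simple, $G_e$ contains a path of length at least two between the ends of $e$. Thus $G$ contains a subdivision of $H$ in which every virtual edge is subdivided. If $H$ is a cycle, the piece across $e$ is a bond or is 3-connected. That piece stays 2-connected when $e$ is deleted, so $G_e$ itself is 2-connected.

We turn the pieces into marked graphs. Whenever $H$ is a cycle and $G_e$ is a triangle, discard the bond and the 3-cycle beyond $e$, make $e$ ordinary, and attach the third vertex of $G_e$ as an apex. These operations do not conflict: the only virtual edge of a discarded 3-cycle has at least four vertices on its far side. Declare all remaining virtual edges free and all other edges ordinary. Finally, replace each remaining bond by a single free edge, which is trivially thin. We claim that every other marked piece is listed in Lemma 3.

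*Cycles.* For a free edge $e$, the graph $G_e$ is 2-connected and has at least four vertices. It contains a cycle through both ends of $e$. If this cycle is a triangle, a fourth vertex has two paths to the triangle that meet only at that vertex, and these can replace one edge of the triangle. So $G_e$ has a cycle of length at least four through both ends of $e$. If $H$ had three free edges, we could contract three such cycles to 4-cycles and contract the rest of $H$, obtaining a necklace. Hence Lemma 3 i) applies.

*3-connected pieces.* Dirac's theorem applies because $O_4$ is excluded. The graph $K_{3,p}$ contains $O_1$, and $\mathcal W_p$ with $p\ge6$ has an $O_2$ minor. The remaining possibilities are as follows.

- In $K_4$, two disjoint free edges give $O_1$, and a triangle of free edges gives $O_2$. So all free edges share a vertex.
- In $\mathcal W_p$ with $p\in\{4,5\}$, a free spoke $h1$ gives $O_1$: keep the rim and the spokes to $p,1,2$. So all spokes are ordinary.
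- In $\mathcal W_4$, free rim edges $12$ and $23$ give $O_2$, using the spokes to $1,2,3$. Two opposite free rim edges give $O_3$. So at most one rim edge is free.
- In $\mathcal W_5$, a free rim edge $51$ gives $O_2$, using the spokes to $1,3,5$. So no edge is free.
- In $K_5$ and in $K_5$ minus an edge, every edge is a spoke of a spanning $\mathcal W_4$. So no edge is free.

This proves the claim. Applying Lemma 2 along the tree shows that the union of the marked pieces is thin. This union contains $G$ as a spanning subgraph, and all its ordinary edges belong to $G$. Every matrix admissible for $G$ is therefore admissible for the union. ■

**Lemma 5.** *Suppose that every block of $G$ is thin. Let $\mathbf A$ be admissible for $G$, and let $\mathbf X\succeq0$ satisfy $\mathbf{AX}=0$. Then $\mathrm{rank}\,\mathbf X[B]\le2$ for the vertex set $B$ of every block. Moreover, some positive semidefinite matrix of rank at most two agrees with $\mathbf X$ on the diagonal and on all lines.*

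*Proof:* Put $R=\mathcal N\setminus B$ and
$$\mathbf A_B=\mathbf A[B]-\mathbf A[B,R]\,\mathbf A[R]^\dagger\,\mathbf A[R,B]\succeq0.$$
Each component of $G-B$ has only one neighbor in $B$, so the subtracted matrix is diagonal. Hence $\mathbf A_B$ is admissible for the block. Null vectors of $\mathbf A$ restrict to null vectors of $\mathbf A_B$. This gives $\mathbf A_B\mathbf X[B]=0$, and the rank bound follows.

The last step is the gluing argument of [7]. Write each $\mathbf X[B]$ as the Gram matrix of vectors in $\mathbb C^2$, and add the blocks one at a time along the block tree. A new block shares one bus $k$ with the earlier ones. Both vectors assigned to $k$ have squared norm $X_{kk}$, so a unitary transformation of the new block makes them equal. ■

**Theorem 1.** *Let $G$ be obstruction-free, with any admittances satisfying (1).*

*1) For every $\mathbf W\succeq0$ there is an $\mathbf X\succeq0$ of rank at most two such that, for all buses and lines,*
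$$X_{kk}=W_{kk},\quad P_k(\mathbf X)\le P_k(\mathbf W),\quad Q_k(\mathbf X)\le Q_k(\mathbf W),\quad D_{lm}(\mathbf X)\le D_{lm}(\mathbf W). \tag{10}$$
*In a lossless network, $P_k(\mathbf X)=P_k(\mathbf W)$ for all $k$.*

*2) In Cases (a) and (b), every feasible SDP relaxation has a solution of rank at most two.*

*3) In Cases (a) and (b), if $f=\sum_kQ_k$ and some feasible matrix is positive definite, then every solution has rank at most two on every block.*

*Proof:* For $\varepsilon>0$, put $\mathbf W^\varepsilon=\mathbf W+\varepsilon\mathbf I$. Minimize $\sum_{(l,m)\in\mathcal L}D_{lm}(\mathbf X)$ over $\mathbf X\succeq0$, subject to $X_{kk}=W^\varepsilon_{kk}$ and
$$P_k(\mathbf X)\le P_k(\mathbf W^\varepsilon)+\varepsilon,\quad Q_k(\mathbf X)\le Q_k(\mathbf W^\varepsilon)+\varepsilon,\quad D_{lm}(\mathbf X)\le D_{lm}(\mathbf W^\varepsilon)+\varepsilon.$$
The feasible set is compact and $\mathbf W^\varepsilon$ is strictly feasible. Hence there are a minimizer $\mathbf X^\varepsilon$ and a multiplier matrix $\mathbf A\succeq0$ with $\mathbf{AX}^\varepsilon=0$. This matrix has the form (3) with $\nu_k,\lambda_k\ge0$ and $\psi_{lm}\ge1$.

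By Lemmas 1, 4 and 5, we can replace $\mathbf X^\varepsilon$ by a feasible matrix of rank at most two. These matrices are bounded as $\varepsilon\to0$. Any limit point is positive semidefinite, has rank at most two, and satisfies (10). In a lossless network $\sum_kP_k$ is identically zero, so the inequalities for $P_k$ are equalities. This proves 1).

For 2), apply 1) to a solution $\mathbf W$. In either case $\mathbf X$ is feasible and its cost is no larger.

For 3), all constraints other than $\mathbf W\succeq0$ are affine, so a positive definite feasible point guarantees that multipliers exist. They satisfy $\lambda_k\ge1$ and $\psi_{lm}\ge0$. In Case (b), $\nu_k\ge0$. In Case (a), adding a common constant to all $\nu_k$ does not change (3), so we may again take $\nu_k\ge0$. The multiplier matrix annihilates every solution, and Lemmas 1, 4 and 5 apply. ■

Every obstruction is 2-connected and is not a cycle. Weakly-cyclic graphs are therefore obstruction-free, and Theorem 1 contains [7, Theorem 1]. Every obstruction also has a cycle of length at least six. So Theorem 1 covers every network whose cycles all have at most five buses.

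### B. Networks without a Rank-Two Guarantee

We next show that each obstruction forces rank three. Property 3 below plays the role of the nondegeneracy conditions in [8] and [14].

**Lemma 6.** *For each obstruction $H$ there is a matrix $\mathbf A\succeq0$ of nullity at least three with the following properties.*

1. *$A_{lm}=0$ for distinct nonadjacent vertices, and $\mathrm{Re}\,A_{lm}<0$ on edges.*
2. *The vertices can be ordered so that $\theta_{lm}\ge0$ on every edge with $l$ before $m$.*
3. *If $\mathbf Z$ is Hermitian, $\mathbf{AZ}=0$, all $Z_{kk}=0$, and $\mathrm{Re}\,Z_{lm}=0$ on all edges, then $\mathbf Z=0$.*

*Proof:* We first explain how Property 3 will be checked. Put $t_{km}=|A_{km}|\,\mathrm{Im}\,Z_{km}=-t_{mk}$ on edges. The equation $(\mathbf{AZ})_{kk}=0$ reads
$$\sum_{m\text{ adjacent to }k} t_{km}e^{\mathbf i\theta_{km}}=0. \tag{11}$$
Suppose that $t$ is known to vanish on all edges at $k$ except one, or except two whose phases $\theta_{km}$ differ. Then (11) forces $t$ to vanish on these as well. We call this step *clearing* $k$.

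In each construction we give a set $T$ of three vertices such that:

- a null vector of $\mathbf A$ that vanishes on $T$ is zero;
- any two vertices of $T$ are adjacent or have a common neighbor of degree two.

It suffices to prove $\mathbf Z[T]=0$. Indeed, the columns of $\mathbf Z$ indexed by $T$ are then zero. By symmetry so are the rows indexed by $T$, and then all columns are zero.

If $t$ vanishes on every edge, then so does $\mathbf Z$. For a vertex $k$ of degree two with neighbors $l,m$, the equation $(\mathbf{AZ})_{kl}=0$ then gives $Z_{ml}=0$. Hence $\mathbf Z[T]=0$ in that case.

We also need the following *cycle matrix*. On a cycle $1,\dots,k$ with prescribed phases of flux $\pi$, take diagonal entries $2\cos(\pi/k)$ and edge entries $-e^{\mathbf i\theta_{lm}}$. A diagonal unitary similarity makes all phases along the cycle equal to $\pi/k$. The eigenvalues are therefore $2\cos(\pi/k)-2\cos((2j+1)\pi/k)$ for $j=0,\dots,k-1$. The matrix is positive semidefinite, and its kernel is spanned by the two vectors $x^\pm$ given by
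$$x_1^\pm=1,\qquad e^{\mathbf i\theta_{j,j+1}}x^\pm_{j+1}=e^{\pm\mathbf i\pi/k}x^\pm_j. \tag{12}$$

*The graphs $O_1$ and $O_2$.* Let $\zeta=e^{\mathbf i\pi/5}$, and take respectively
$$\mathbf U=\begin{bmatrix}\zeta^2&1&\zeta\\ \zeta^{-2}&\zeta&\zeta^2\\ 0&\sqrt2\,\zeta^2&\sqrt2\,\zeta^{-2}\end{bmatrix},\qquad
\mathbf U=\begin{bmatrix}\zeta^2&\zeta&1\\ \zeta^{-2}&\zeta^2&0\\ 0&\zeta^{-2}&\zeta^2\\ \zeta^{-1}&0&\zeta^2\end{bmatrix}.$$
Since $\zeta^5=-1$, the columns are orthogonal in both cases. The matrix
$$\mathbf A=\begin{bmatrix}\mathbf I&-\mathbf U\\-\mathbf U^*&\mathbf U^*\mathbf U\end{bmatrix}\succeq0$$
thus has Property 1. Its vertices are the rows $r_j$ and the columns $c_j$ of $\mathbf U$. Its kernel is the three-dimensional space $x_r=\mathbf Ux_c$. Properties 2 and 3 follow from this table.

| Graph | Vertex order | Clearing order | $T$ |
|---|---|---|---|
| $O_1$ | $r_1,c_1,r_2,c_3,r_3,c_2$ | $c_1,r_3,r_1,r_2$ | $r_1,c_2,c_3$ |
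| $O_2$ | $r_1,c_1,r_2,c_2,r_3,r_4,c_3$ | $r_2,r_3,r_4,c_1,c_2,c_3$ | $c_1,c_2,c_3$ |

*The graph $O_3$.* Let the rim be $1,\dots,6$, with $h$ adjacent to $1,3,4,6$. Give all edge entries modulus one, with phases
$$\theta_{12}=\theta_{23}=\theta_{45}=\theta_{56}=\theta_{h1}=\theta_{h4}=80^\circ,\quad \theta_{16}=\theta_{43}=70^\circ,\quad \theta_{h3}=\theta_{h6}=0.$$
The rim has flux $\pi$. Let the rim submatrix $\mathbf M$ be its cycle matrix. By (12),
$$x_1^+=x_4^+=1,\qquad x_3^+=x_6^+=e^{-\mathbf i100^\circ},\qquad x_4^-=-x_1^-,\qquad x_6^-=-x_3^-.$$
So the row $a=(A_{h1},\dots,A_{h6})$ annihilates the kernel of $\mathbf M$. Setting $A_{hh}=a\mathbf M^\dagger a^*$ gives $\mathbf A\succeq0$ of rank four, hence of nullity three.

Use the vertex order $h,1,2,4,5,3,6$, the clearing order $2,5,1,4,3,6$, and $T=\{h,1,6\}$. A null vector vanishing on $T$ is zero by rows $1,2,3,4$.

*The prism $O_4$.* Let the triangles be $1,2,3$ and $1',2',3'$. Let $\mathbf M$ have diagonal entries 2 and off-diagonal entries $-e^{\mathbf i\theta_{lm}}$, where $\theta_{12}=\theta_{23}=84^\circ$ and $\theta_{13}=48^\circ$. Its leading principal minors are $2,3,3$, so $\mathbf M\succ0$. Computing cofactors gives
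$$(\mathbf M^{-1})_{12}=(\mathbf M^{-1})_{23}=e^{\mathbf i54^\circ}/\sqrt3,\qquad(\mathbf M^{-1})_{13}=e^{\mathbf i78^\circ}/\sqrt3.$$
With $\mathbf E=\mathrm{diag}(1,e^{\mathbf i42^\circ},e^{\mathbf i84^\circ})$, put
$$\mathbf A=\begin{bmatrix}\mathbf M&-\mathbf E\\-\mathbf E^*&\mathbf E^*\mathbf M^{-1}\mathbf E\end{bmatrix}.$$
This matrix is positive semidefinite of rank three. The remaining phases are
$$\theta_{11'}=0,\quad\theta_{22'}=42^\circ,\quad\theta_{33'}=\theta_{3'2'}=\theta_{2'1'}=84^\circ,\quad\theta_{3'1'}=18^\circ.$$
Use the order $1,2,3,3',2',1'$ and $T=\{1,2,3\}$. A null vector vanishing on $T$ is zero because $\mathbf E$ is invertible.

At each vertex of $T$, equation (11) involves three distinct phases in $(-\pi/2,\pi/2)$. The coefficients of the two extreme phases must have the same sign, and that of the middle phase the opposite sign, unless all three vanish. At vertices $1,2,3$ this gives
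$$\mathrm{sgn}\,t_{13}=-\mathrm{sgn}\,t_{12},\qquad \mathrm{sgn}\,t_{23}=\mathrm{sgn}\,t_{21},\qquad \mathrm{sgn}\,t_{31}=-\mathrm{sgn}\,t_{32}.$$
By antisymmetry, the last two equations give $\mathrm{sgn}\,t_{13}=\mathrm{sgn}\,t_{12}$. Hence $t_{12}=t_{13}=t_{23}=0$, and $\mathbf Z[T]=0$.

*The necklaces.* Let $T=\{u_1,u_2,u_3\}$ be the junctions. Label each 4-cycle $1,2,3,4$ in cyclic order, so that its junction of smaller index is 1 and its other junction is 2 or 3. Take the cycle matrix with $\theta_{12}=\theta_{23}=\theta_{34}=60^\circ$ and $\theta_{14}=0$. Let $\mathbf A$ be the sum of these three matrices, padded with zeros. It has order nine and rank at most six.

Orient every edge from its smaller to its larger label. No single 4-cycle is directed. Every other cycle passes through $u_1$, which has no incoming edge. So the orientation is acyclic, which gives Property 2.

A null vector of $\mathbf A$ is a null vector of each summand. If it vanishes on $T$, the rows of the cycle matrices show that it is zero. Finally, clear the six vertices of degree two, then $u_2$, and then $u_1$. ■

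**Theorem 2.** *Suppose that $G$ has an obstruction as a minor. In each of Cases (a) and (b), there are instances on $G$ whose SDP relaxation is strictly feasible and has only solutions of rank at least three. One can require either of the following:*

*1) the cost is $\sum_kQ_k$;*

*2) the cost is linear with positive coefficients, and the OPF problem itself is feasible.*

*Proof:* Let $H$ be the obstruction and let $\mathbf A$ be given by Lemma 6. Number the vertices of $H$ as $1,2,\dots$ in the order of Property 2. Let $\mathbf W^0$ be the orthogonal projector onto the kernel of $\mathbf A$. Its rank is at least three.

*Step 1: a uniqueness property on $H$.* Put
$$\nu_k=k,\qquad\psi_{lm}=-\mathrm{Re}\,A_{lm}>0,\qquad b^0_{lm}=\frac{2|A_{lm}|\sin\theta_{lm}}{\nu_m-\nu_l}\ge0.$$
Let $P_k^0$ be the active injection for $y_{lm}^*=\mathbf ib^0_{lm}$, with zero admittances allowed for the moment. By (4), $\mathbf A$ satisfies (3) with $\lambda_k=0$ and suitable $\mu_k$. Suppose that $\mathbf X\succeq0$ satisfies, for all vertices and edges,
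$$X_{kk}=W^0_{kk},\qquad D_{lm}(\mathbf X)\le D_{lm}(\mathbf W^0),\qquad\sum_k\nu_kP_k^0(\mathbf X)\le\sum_k\nu_kP_k^0(\mathbf W^0). \tag{13}$$
For $\mathbf Z=\mathbf X-\mathbf W^0$ we get
$$0\le\mathrm{trace}(\mathbf{AX})=\mathrm{trace}(\mathbf{AZ})=\sum_k\nu_kP^0_k(\mathbf Z)+\sum_{(l,m)}\psi_{lm}D_{lm}(\mathbf Z)\le0.$$
Hence $\mathbf{AX}=0$ and every $D_{lm}(\mathbf Z)=0$. Property 3 gives $\mathbf X=\mathbf W^0$.

*Step 2: transfer to $G$.* Since $G$ is connected and has $H$ as a minor, there is a map $\sigma$ from $\mathcal N$ onto the vertices of $H$ whose fibers are connected, such that each edge of $H$ is represented by a line between the corresponding fibers. Choose one representative for each edge and give it the value $b^0$ of that edge. Put $b^0=0$ on all other lines. Extend the remaining data by $\nu_k=\sigma(k)$ and $\hat W_{lm}=W^0_{\sigma(l)\sigma(m)}$. Then $\hat{\mathbf W}\succeq0$ has rank at least three.

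Suppose that $\mathbf X\succeq0$ satisfies (13) on $G$, with $\hat{\mathbf W}$ in place of $\mathbf W^0$. On a line inside a fiber, $D_{lm}(\hat{\mathbf W})=0$. The Gram vectors of $\mathbf X$ are therefore constant on each fiber. Thus $\mathbf X$ comes from a matrix on $H$ that satisfies (13), and Step 1 gives $\mathbf X=\hat{\mathbf W}$.

*Step 3: the instances.* For $\varepsilon>0$, put $b_{lm}=b^0_{lm}+\varepsilon$ on every line. Put $g_{lm}=0$ in Case (a) and $g_{lm}=\varepsilon$ in Case (b). Let $\mathbf W^\varepsilon=\hat{\mathbf W}+2\varepsilon\mathbf I$, and impose the voltage and line bounds
$$|W_{kk}-W^\varepsilon_{kk}|\le\varepsilon,\qquad D_{lm}(\mathbf W)\le D_{lm}(\mathbf W^\varepsilon)+\varepsilon.$$
For 1), add the bounds $P_k(\mathbf W)\le P_k(\mathbf W^\varepsilon)+\varepsilon$ and minimize $\sum_kQ_k$.

For 2), impose no power bounds and minimize $\sum_k(\nu_kP_k+\varepsilon Q_k)$. Here the voltages $V_k=\sqrt{W^\varepsilon_{kk}}$ are feasible for OPF, because $\mathrm{Re}\,W^\varepsilon_{lm}\le V_lV_m$.

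In both instances $\mathbf W^\varepsilon$ is strictly feasible. Suppose that solutions of rank at most two existed along a sequence $\varepsilon\to0$. They are bounded, so they would have a limit point $\mathbf X\succeq0$ of rank at most two. This limit satisfies (13) on $G$. The last inequality of (13) follows in 1) from the power bounds, and in 2) by comparing the optimal cost with the cost of $\mathbf W^\varepsilon$. Step 2 gives $\mathbf X=\hat{\mathbf W}$, a contradiction. Every sufficiently small $\varepsilon$ therefore gives the required instance. ■

In the instances of 1), every feasible matrix has rank at least three for small $\varepsilon$, so the OPF problem itself is infeasible. Part 2) shows that rank three is also needed for feasible OPF problems. Theorems 1 and 2 together give the characterization.

**Corollary 1.** *For a connected graph $G$, the following are equivalent:*

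1. *$G$ is obstruction-free.*
2. *Every feasible SDP relaxation on $G$ in Case (a) has a solution of rank at most two.*
3. *Every feasible SDP relaxation on $G$ in Case (b) has a solution of rank at most two.*

*The equivalence remains true if the cost is restricted to $\sum_kQ_k$.*

The condition can be checked without searching for minors. If $G$ is obstruction-free, the marked pieces built in Lemma 4 are single edges or appear in Lemma 3. Conversely, if all marked pieces are of these kinds, then all blocks are thin. The proof of Theorem 1 then applies, and Theorem 2 excludes every obstruction. It therefore suffices to inspect the Tutte decomposition, which can be computed in linear time [16].

For example, the graph of the IEEE 14-bus system consists of the bridge $(7,8)$ and one other block. Apart from single free edges, the marked pieces of that block are four cycles:

| Cycle | Apexes | Free edges |
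|---|---|---|
| $2,4,5$ | $1,\ 3$ | $(4,5)$ |
| $4,5,6,9$ | $7$ | $(4,5),\ (6,9)$ |
| $6,11,10,9$ | none | $(6,9)$ |
| $6,13,14,9$ | $12$ | $(6,9)$ |

All four appear in Lemma 3 i). This graph is thus obstruction-free, although it is not weakly-cyclic and has a $T_3$ minor.

## V. Conclusions

We studied the SDP relaxation of OPF with voltage-difference line limits, no lower bounds on reactive power, and, for lossy networks, no lower bounds on active power. In this setting, with nondecreasing costs, the topology guarantees a solution of rank at most two exactly when eight explicit minors are absent. This extends the rank-two theorem for weakly-cyclic networks to the largest possible class of graphs, and shows that losses do not change that class. A rank-two guarantee on any other graph must use further information about the admittances, costs or bounds.
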